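# Spurious Clusters in Transformation Mixtures with Unrestricted Variances and Single-Visit Subjects: A Cube-Root Law for the Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-Gaussian functional data can be clustered by fitting a mixture of normal regressions after an unknown monotone transformation. We ask how heavily each cluster must be penalized when the transformation is estimated jointly with the clusters by nonparametric maximum likelihood. We consider $n$ subjects with boundedly many visits, spline growth curves of moderate dimension, and unrestricted cluster variances. The likelihood is bounded, and its near-maximizers estimate the conditional distribution of the responses consistently. Nevertheless, if a positive fraction of subjects is seen once, at a time with bounded density, each superfluous cluster raises the maximized log-likelihood by an amount of exact order $n^{1/3}(\log n)^{4/3}$. Consequently BIC selects the largest number of clusters in any fixed range extending beyond the truth, with probability tending to one. A sufficiently large penalty of order $n^{1/3}(\log n)^{4/3}$ prevents overestimation, with or without single-visit subjects, and is consistent if the truth cannot be approximated with fewer clusters.

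**Keywords:** Cluster analysis; Likelihood ratio; Minimal penalty; Nonparametric maximum likelihood; Sparse functional data; Transformation model

## 1 Introduction

Normal growth mixtures can mistake skewness for clusters (Bauer and Curran, 2003). Jiang et al. (2022) therefore assume that the responses follow a mixture of normal functional regressions only after an unknown increasing transformation $H$. They regard maximization over $H$ as infeasible and estimate it from marginal estimating equations. Their theory charges much more than $\sqrt n$ for a cluster of fixed weight, and they note the lack of large sample results for BIC.

There is, however, a standard likelihood for $H$. It treats each observed value as an ordinal category (Liu et al., 2017; Hothorn, 2024). Being a product of probabilities, it is bounded. It thus seems to need none of the constraints or variance penalties (Hathaway, 1985; Chen et al., 2008) used against the unbounded normal mixture likelihood (Kiefer and Wolfowitz, 1956). If we maximize it, how much is a cluster that does not exist worth?

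On a known scale, likelihood ratios between adequate mixtures grow slowly in the standard settings. The order is $\log\log n$ for a normal location mixture with an unbounded location (Hartigan, 1985; Liu and Shao, 2004). For compact location mixtures, the minimal penalty for strong consistency also has order $\log\log n$ (Gassiat and van Handel, 2013). BIC and slight modifications of it are consistent under regularity conditions (Keribin, 2000; Nguyen and Nguyen, 2025), including for panel mixture regressions (Hao and Kasahara, 2025). Clustering under unknown transformations continues to be studied (Zhang et al., 2026), but we know of no corresponding result for the likelihood above.

We show that, with unrestricted variances and a positive fraction of subjects seen once at a random time, the answer is
$$a_n=n^{1/3}(\log n)^{4/3}.$$
This holds even when the extra cluster has a bounded number of parameters. Single visits are common in sparse functional data. In the housing data of Jiang et al. (2022), the number of measurements ranges from one to eight.

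The order has a simple heuristic explanation. A line passes within $\delta$ of about $k=n\delta$ single-visit observations. Bending $H$ to put them on the line costs about $nk^2\delta^2=k^4/n$ in log-likelihood. A cluster with tiny variance along that line then gains about $k\log k$. The best choice is $k\asymp(n\log n)^{1/3}$. The trade-off between points collected and quadratic cost is that of entropy-controlled last-passage percolation (Berger and Torri, 2019). The main work is to show that no other fit does better, and that the construction can be added to a fit that already contains spurious clusters. For the former we use an inequality for random permutations due to Carlen et al. (2006) and Barthe et al. (2011).

Section 2 defines the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Supplementary Material after the references.

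## 2 Model and Estimation

### 2.1 Model and objective function

Subjects $i=1,\dots,n$ are independent and identically distributed. Subject $i$ has responses $Y_{ij}$ and fixed-dimensional covariates $\mathbf X_{ij}$ at times $t_{ij}\in[0,1]$, for $j=1,\dots,n_i$. We call $(n_i,\mathbf t_i,\mathbf X_i)$ its design and put $N=\sum_in_i$.

Given the design, let $P_{\theta,i}$ be the mixture of $K$ normal laws on $\mathbb R^{n_i}$ whose $k$th component has

- weight $\pi_k\ge0$ and means $\mu_{kij}=g_k(t_{ij})+\mathbf X_{ij}'\boldsymbol\beta_k$;
- variances $\sigma_k^2>0$;
- correlations $\omega_k\rho_k^{|t_{ij}-t_{ij'}|}$ for $j\ne j'$.

The pair $(\omega_k,\rho_k)$ ranges over a fixed subset of $[0,1)\times(0,1]$. This covers independent errors, exchangeable errors, and exponential correlation with measurement error. Let $\Theta_K$ be the set of parameters with every $g_k$ in a spline space $\mathcal S_n$ of dimension $q_n$. No bounds are placed on coefficients or variances.

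We assume that, for an increasing bijection $H_0$ from an interval onto $\mathbb R$, the vector $\mathbf Z_i=H_0(\mathbf Y_i)$ follows such a mixture with $K_0$ components. Its curves $g_{0k}$ need not be splines. Denote its conditional density by $f_i$.

Let $R_{ij}$ be the rank of $Y_{ij}$ among all $N$ responses. A step transformation is specified by thresholds $-\infty=\tau_0<\tau_1<\dots<\tau_N=\infty$, with $H(y)=\tau_r$ when exactly $r$ responses are at most $y$. Its *cells* are $J_r(\tau)=(\tau_{r-1},\tau_r]$. Define
$$p_i(\mathbf r)=P_{\theta,i}\Big\{\prod_jJ_{r_j}(\tau)\Big\},\qquad \ell_n(\theta,\tau)=\sum_{i=1}^n\log p_i(\mathbf R_i),\qquad \widehat\ell_K=\sup_{\theta\in\Theta_K,\ \tau}\ell_n(\theta,\tau).$$
Thus $p_i(\mathbf R_i)$ is the fitted probability of the observed $\mathbf Y_i$, and $\widehat\ell_K\le0$.

### 2.2 Selection of the number of clusters

For a fixed $\bar K>K_0$ and a penalty $\mathrm{pen}_n\geq0$ per cluster, let
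$$\widehat K\in\arg\max_{K\le\bar K}\{\widehat\ell_K-K\,\mathrm{pen}_n\}.$$
The number of thresholds does not depend on $K$, so BIC corresponds to $\mathrm{pen}_n\asymp q_n\log n$.

## 3 Large sample properties

We measure the error of a fit by
$$d_n(\theta,\tau)=\sup_{y_1,y_2,\dots}\frac1n\sum_{i=1}^n\Big|P_{\theta,i}\{z_j\le H(y_j),\,j\le n_i\}-\Pr(Y_{ij}\le y_j,\,j\le n_i\mid\text{design})\Big|.$$
The following conditions are used.

**(A1)** $1\le n_i\le m$ for a constant $m$, and the covariates and the $g_{0k}$ are bounded.

**(A2)** $\mathcal S_n$ contains the linear functions, $q_n=O(n^v)$ for some $v<1/3$, and each $g_{0k}$ is within $O(n^{-1/3})$ of $\mathcal S_n$ in the supremum norm.

**(A3)** $\Pr(n_i=1)>0$, and given $n_i=1$ the time $t_{i1}$ has a bounded density.

**(A4)** Either $K_0=1$, or there is $c>0$ such that $\inf_{\theta\in\Theta_{K_0-1},\tau}d_n(\theta,\tau)\ge c$ with probability tending to one.

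For curves of smoothness $r\ge2$ and about $n^v$ equally spaced knots, (A2) holds when $1/(3r)\le v<1/3$. This includes the choice $v=1/(2r+1)$ of Jiang et al. (2022). Condition (A3) is needed only for lower bounds. Condition (A4) says that $K_0$ clusters are really needed, and serves only to exclude underestimation. We do not assume that $H_0$ is identifiable. Cross-sectional mixtures of linear regressions are included by taking $n_i\equiv1$ and $q_n=2$.

**Theorem 3.1.** *Under (A1) and (A2), for each fixed $K$ there are constants $c,C>0$ such that, with probability tending to one,*
$$\ell_n(\theta,\tau)\le\widehat\ell_{K_0}+Ca_n-c\,n\,d_n(\theta,\tau)^2\quad\text{for all }\theta\in\Theta_K\text{ and all }\tau .$$
*In particular, for $K\ge K_0$, any fit with $\ell_n\ge\widehat\ell_K-1$ has $d_n=O_p\{n^{-1/3}(\log n)^{2/3}\}$.*

**Theorem 3.2.** *Under (A1)–(A3), for each fixed $K\ge K_0$ there are constants $c,C>0$ such that*
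$$\Pr\big(c\,a_n\le\widehat\ell_{K+1}-\widehat\ell_K\le C\,a_n\big)\to1 .$$

Small variances alone do not produce this order. If $H_0$ were known and the responses were grouped on a nonrandom grid with polynomially many cells, the maximized log-likelihood would exceed the true one by at most $O_p(q_n\log n)$. See the remark after Lemma S1.

**Theorem 3.3.** *Under (A1) and (A2) there are constants $c_0,C_0>0$ with the following properties.*

1. *If (A3) holds and $\mathrm{pen}_n\le c_0a_n$, then $\Pr(\widehat K=\bar K)\to1$. This applies to BIC.*
2. *If $\mathrm{pen}_n\ge C_0a_n$, then $\Pr(\widehat K\le K_0)\to1$. If also $\mathrm{pen}_n=o(n)$ and (A4) holds, then $\Pr(\widehat K=K_0)\to1$.*

## 4 Concluding remarks

An unknown transformation is introduced to prevent spurious clusters. Under (A1)–(A3), maximizing the likelihood over it with unrestricted variances creates spurious clusters of another kind, and a polynomial penalty is needed to remove them. Our results concern the full likelihood. They neither confirm nor contradict the theory for the estimating-equation procedure of Jiang et al. (2022).

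We have not shown that $(\widehat\ell_{K+1}-\widehat\ell_K)/a_n$ converges. If all subjects have at least two visits, we prove only the upper bound, which need not then be sharp. Our lower bound also does not apply when variance ratios are bounded by a constant.

# Supplementary Material

Fix $K$. Constants $c,C>0$ may change from line to line but do not depend on $n$, which is taken large. "With high probability" means with probability tending to one. We condition on the designs unless stated otherwise. A *box* is a product of intervals, possibly unbounded. Put
$$\kappa=(n\log n)^{1/3},\qquad \eta=n^{-m-2},\qquad \zeta=\eta^{m+1},\qquad \xi=\zeta^{3m+4},$$
so that $a_n=\kappa\log n$. By (A1), $\|\nabla\log f_i(\mathbf z)\|\le C(1+\|\mathbf z\|)$.

Section S1 divides all fits into finitely many classes. Section S2 bounds the variation of the likelihood within a class, and Section S3 bounds it at one member of each class.

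## S1 Discretization

Let $G_\theta$ be the average of the $N$ univariate marginal distribution functions of $P_{\theta,1},\dots,P_{\theta,n}$. Define the *energy* of a fit by
$$\mathcal E(\theta,\tau)=\sum_{r=1}^N\big(\sqrt{Nw_r}-1\big)^2\le 2N,\qquad w_r=G_\theta(\tau_r)-G_\theta(\tau_{r-1}).$$

**Lemma S1.** *There are a set $\Theta^\circ\subset\Theta_K$ with $\log|\Theta^\circ|\le Cq_n\log n$ and an integer $L\le n^C$ with the following property. For every $(\theta,\tau)$ there are $\theta^\circ\in\Theta^\circ$ and an increasing homeomorphism $\varphi$ of $\mathbb R$, acting coordinatewise, such that*
$$|P_{\theta,i}(\mathcal B)-P_{\theta^\circ,i}(\varphi\mathcal B)|\le\xi\quad\text{for all }i\text{ and all boxes }\mathcal B,\tag{S.1}$$
*and $\tau^\circ=\varphi(\tau)$ is a grid vector, meaning that every $G_{\theta^\circ}(\tau_r^\circ)$ is a multiple of $1/L$.*

*Proof.* Let $\epsilon=n^{-B}$ for a large integer $B$. Consider the landmarks $\mu_{kij}+\sigma_k\Phi^{-1}(l\epsilon)$ for integers $0<l<1/\epsilon$. They are $n^{O(1)}$ linear forms in $O(q_n)$ parameters. Counting faces of a hyperplane arrangement shows that they have $n^{O(q_n)}$ possible orderings, ties included.

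Classify $\theta$ by this ordering and by the integer parts of $\pi_k/\epsilon$, $\omega_k/\epsilon$ and $\rho_k^{|t_{ij}-t_{ij'}|}/\epsilon$. The last are monotone in $\rho_k$, so these integer parts have $n^{O(1)}$ joint values. Let $\Theta^\circ$ contain one member of each type.

For $\theta$ and $\theta^\circ$ of the same type, let $\varphi_1$ be a piecewise linear increasing homeomorphism matching their landmarks. It matches the marginal distribution functions of each component to within $\epsilon$. Copulas are Lipschitz. Two normal copulas whose correlations differ by $O(\epsilon)$ differ by $O(\epsilon^{1/4})$, as one sees by coupling through matrix square roots. Hence (S.1) holds for $\varphi_1$ with $\xi/2$ in place of $\xi$.

Put $G=G_{\theta^\circ}$ and $u_r=G(\varphi_1\tau_r)$. Let $\varphi_2$ interpolate linearly the map $u_r\mapsto\{r+\lfloor(L-N)u_r\rfloor\}/L$. It moves points by at most $(N+1)/L$. Every marginal law is at most $N$ times the law with distribution function $G$. Thus $\varphi=G^{-1}\circ\varphi_2\circ G\circ\varphi_1$ works when $L$ is a large power of $n$. ∎

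*Remark.* For known $H_0$ and a nonrandom grid of polynomial size, add the grid points to the landmarks. Then $\varphi_1$ fixes the grid. For large $B$, Markov's inequality for likelihood ratios and a union bound over $\Theta^\circ$ give the bound $O_p(q_n\log n)$ quoted in Section 3.

For $s\in\mathbb Z$, *stratum $s$* is the set of ranks of the observations with $\lfloor Z_{ij}\rfloor=s$. Let $N_s$ be its size. By the law of large numbers for $\sum_j e^{|Z_{ij}|}$, with high probability
$$N_s\le CNe^{-|s|}\quad\text{for all }s.\tag{S.2}$$
We assume this from now on. There are then $O(\log n)$ nonempty strata, and $\sum_s(N_s/N)^{1/8}\le C$. For nonempty strata put
$$h_s=\lceil\kappa(N_s/N)^{1/4}\rceil\ge cn^{1/12}.$$

Fix $\theta^\circ$. The *level* of a grid vector is the smallest $E\in\{a_n,2a_n,4a_n,\dots\}$ that bounds its energy. Put
$$\Lambda(E)=\sqrt{Ea_n}/\log n+En^{-1/13}\ \ge\ \kappa .$$

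**Lemma S2.** *Given the stratum sizes, the grid vectors of level $E$ can be divided into at most $\exp\{C\Lambda(E)\}$ classes with the following properties. Any two members $\tau,\tau'$ of a class agree at all stratum boundaries. For $r$ in stratum $s$, the cell $J_r(\tau)$ is covered by the cells $J_{r'}(\tau')$ with $r'$ in that stratum and $|r'-r|\le2h_s$.*

*Proof.* Record $G_{\theta^\circ}(\tau_r)$ at the stratum boundaries, which has $\exp\{O(\log^2n)\}$ outcomes. This settles strata with $N_s\le h_s$. Cut every other stratum into segments of between $h_s/3$ and $h_s$ consecutive ranks.

For a segment with $x$ ranks, put $y=N\sum w_r$, the sum being over the segment. Grouping decreases Hellinger distance, so $\sum(\sqrt y-\sqrt x)^2\le E$. Call a segment irregular if $y\notin[x/2,2x]$. There are at most $CEn^{-1/12}$ such segments. Record their positions and the values of $G_{\theta^\circ}(\tau_r)$ at their ends. This has $\exp\{O(En^{-1/13})\}$ outcomes.

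In stratum $s$, let $F$ be the piecewise linear function on $[0,N_s]$ that starts at zero, changes by $y-x$ across each regular segment, and is constant across irregular ones. Then $\int F'^2\le6E$. By Birman and Solomjak (1967) and scaling, the functions on $[0,A]$ with $F(0)=0$ and $\int F'^2\le B$ can be divided into at most $\exp(C\sqrt{AB}/\epsilon)$ sets of uniform diameter at most $\epsilon$. Record the set containing $F$, with $\epsilon=h_s/6$. The logarithm of the number of outcomes is at most
$$C\sum_s\sqrt{EN_s}/h_s\le C\sqrt{EN}/\kappa\le C\sqrt{Ea_n}/\log n .$$

Two vectors with the same records agree at the ends of irregular segments. At a boundary between two regular segments, their values of $NG_{\theta^\circ}$ differ by at most $h_s/6$, while both adjacent segments have $y\ge h_s/6$. Hence each segment of one vector is covered by the same segment and its neighbors in the other. ∎

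From now on a class includes the choice of $\theta^\circ$. By (A2), there are still at most $\exp\{C\Lambda(E)\}$ classes of level $E$.

Choose an *anchor* in each class. For $r$ in stratum $s$, let $I_r$ be the union of the anchor's cells whose ranks lie in that stratum and within $3h_s$ of $r$. Every member $\tau$ of the class satisfies
$$J_{r'}(\tau)\subset I_r\quad\text{if }r,r'\text{ lie in stratum }s\text{ and }|r-r'|\le h_s.\tag{S.3}$$
Put $\psi_r(\tau)=|J_r(\tau)|/|I_r|$, with $\psi_r=1$ if $I_r$ is unbounded, and let $\bar\psi_r=\max(\psi_r,\eta)$. The *representative* $\tau^*$ of the class is a member maximizing $\prod_r\bar\psi_r$. Write $p_i^*$ for the cell probabilities of $(\theta^\circ,\tau^*)$. All these objects depend on the responses only through the stratum sizes.

## S2 Comparison within a class

Choose $T$ with $T^2=C\log n$ and $\Pr(\chi_m^2>T^2)\le\xi$. Let $Q_{ik}(x)$ be the ellipsoid of Mahalanobis radius $x$ for component $k$ of $P_{\theta^\circ,i}$. A set *cuts* a box if the box meets both the set and its complement. For a given class, put $\mathcal I_i=\prod_jI_{R_{ij}}$ and
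$$o_i=\sum_{k=1}^K\Big[\mathbf 1\{Q_{ik}(T)\text{ cuts }\mathcal I_i\}+\frac1T\int_0^T\mathbf 1\{Q_{ik}(x)\text{ cuts }\mathcal I_i\}\,dx\Big]\in[0,2K].$$

Suppose $o_i<1$. Then $\mathcal I_i$ is either contained in $Q_{ik}(T)$, in which case we call $k$ *inner*, or disjoint from it. For an inner component, the Mahalanobis distance oscillates on $\mathcal I_i$ by at most $To_i$. Its log-density therefore oscillates by at most $T^2o_i$.

Let $m_i\in[0,1]$ be the mass that the inner components give to $\mathcal I_i$. It is zero if $\mathcal I_i$ is unbounded. For any thresholds $\tau$ with $J_r(\tau)\subset I_r$ for all $r$, we obtain
$$e^{-T^2o_i}m_i\prod_j\psi_{R_{ij}}(\tau)\le P_{\theta^\circ,i}\Big\{\prod_jJ_{R_{ij}}(\tau)\Big\}\le e^{T^2o_i}m_i\prod_j\psi_{R_{ij}}(\tau)+\xi.\tag{S.4}$$

**Lemma S3.** *For any $(\theta,\tau)$, the class of $(\theta^\circ,\tau^\circ)$ satisfies*
$$\sum_i\log\{p_i(\mathbf R_i)+\zeta\}\le\sum_i\log\{p_i^*(\mathbf R_i)+3\eta\}+C\log n\sum_io_i .$$

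*Proof.* Let $\Pi_i=\prod_j\bar\psi_{R_{ij}}(\tau^\circ)/\bar\psi_{R_{ij}}(\tau^*)\ge\eta^m$. We claim that
$$p_i(\mathbf R_i)+\zeta\le n^{Co_i}\{p_i^*(\mathbf R_i)+3\eta\}\Pi_i .$$
For $o_i\ge1$ this is trivial once $C$ is large. For $o_i<1$, (S.4) gives
$$m_i\prod_j\bar\psi_{R_{ij}}(\tau^*)\le e^{T^2o_i}p_i^*(\mathbf R_i)+\eta,$$
since the left side is at most $\eta$ if any factor is truncated. The claim follows from (S.1), from (S.4) for $\tau^\circ$, and from $\zeta+2\xi\le2\eta\Pi_i$. Each rank occurs exactly once, so $\prod_i\Pi_i\le1$ by the choice of $\tau^*$. ∎

**Lemma S4.** *With high probability, $\sum_io_i\le C\Lambda(E)$ for every level $E$ and every class of that level.*

*Proof.* Condition also on all $S_{ij}=\lfloor Z_{ij}\rfloor$. The classes are then nonrandom. The $\mathbf Z_i$ are independent, and the density of $\mathbf Z_i$ on its unit cube lies between $1/\lambda_i$ and $\lambda_i=\exp\{C(1+\max_j|S_{ij}|)\}$. By the law of large numbers we may assume $\sum_i\lambda_i^{16}\le Cn$.

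We first approximate the ranks. Let $\Gamma_s(z)$ count the observations in $[s,z]$, for $z\in[s,s+1)$, and let $\bar\Gamma_s$ be its conditional mean. The slope of $\bar\Gamma_s$ is at least $\underline N_s=\sum_{(i,j):S_{ij}=s}1/\lambda_i$. Cut $[s,s+1)$ into $M_s=\lceil C_1N_s\log n/h_s^2\rceil$ pieces of equal $\bar\Gamma_s$-mass.

For large $C_1$, with high probability $\Gamma_s-\bar\Gamma_s$ oscillates by at most $h_s$ on every piece. To see this, apply Bernstein's inequality to the $O(N^2)$ subintervals of pieces with ends on a grid of $\bar\Gamma_s$-mesh at most one, and then use monotonicity.

Thus $|\Gamma_s-\widetilde\Gamma_s|\le2h_s$, where $\widetilde\Gamma_s-\bar\Gamma_s$ is constant on pieces, starts at zero, and has jumps in $\{0,\pm h_s\}$. There are at most $3^{\sum_s M_s}\le e^{C\kappa}$ possible families $(\widetilde\Gamma_s)$. When $M_s\ge2$, each piece has mass at least $2h_s$. Hence, in all cases,
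$$z'-z\ge30h_s/\underline N_s\quad\Longrightarrow\quad\widetilde\Gamma_s(z')-\widetilde\Gamma_s(z)\ge14h_s.\tag{S.5}$$

Fix a class and a family $(\widetilde\Gamma_s)$. To $z\in[s,s+1)$ attach the union of the anchor's cells in stratum $s$ whose position within the stratum is within $5h_s$ of $\widetilde\Gamma_s(z)$. Taking products attaches a box to each $\mathbf z$. Define $\widetilde o_i$ like $o_i$, using the box of $\mathbf Z_i$. The $\widetilde o_i$ are independent, and $o_i\le\widetilde o_i$ for the family that approximates $(\Gamma_s)$.

A box cut by a given ellipsoid contains a boundary point. The outer normal there lies in a closed orthant, say with signs $\varsigma\in\{\pm1\}^{n_i}$. By convexity, no point of the ellipsoid lies strictly beyond that boundary point in all the directions $\varsigma_j$.

Let $A_\varsigma$ be the set of $\mathbf z$ in the cube whose box contains a boundary point with these signs, and put $u_j=30\varsigma_jh_{S_{ij}}/\underline N_{S_{ij}}$. By (S.5), $A_\varsigma$ meets each progression $\mathbf z+\mathbb Z\mathbf u$ at most once. Its volume is therefore at most that of the set of first points of these progressions in the cube, which is at most $\sum_j|u_j|$.

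Write $\mathrm{av}_s$ for the average over the observations in stratum $s$. It follows that
$$\sum_i\mathbb E\,\widetilde o_i\le C\sum_sh_s\frac{\mathrm{av}_s\lambda}{\mathrm{av}_s\lambda^{-1}}\le C\sum_sh_s(\mathrm{av}_s\lambda^{16})^{1/8}\le C\kappa\sum_s(N_s/N)^{1/8}\le C\kappa .$$
Since $0\le\widetilde o_i\le2K$, Chernoff's bound gives $\Pr\{\sum_i\widetilde o_i>C(\kappa+x)\}\le e^{-x}$. A union bound over families, classes and the $O(\log n)$ levels completes the proof. ∎

## S3 The likelihood at the representatives

Divide the line into *bins* $[l\Delta,(l+1)\Delta)$, where $1/\Delta=\lceil n^{1/3}/\sqrt{\log n}\rceil$. Let $\nu_l$ count the $Z_{ij}$ in bin $l$. These counts determine the stratum sizes and the bin to which each rank belongs.

With high probability all $Z_{ij}$ lie in the $M=O(n^{1/3})$ bins meeting $[-C\sqrt{\log n},C\sqrt{\log n}]$. Call a count vector *admissible* if it has this property and satisfies (S.2). There are at most $(N+1)^M=e^{o(a_n)}$ admissible vectors.

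If $r_j$ belongs to bin $l_j$, define
$$p_i^0(\mathbf r)=\frac{\Pr(Z_{ij}\in\text{bin }l_j\text{ for all }j)}{\prod_j\nu_{l_j}}.$$
This is a subprobability on rank vectors. Put
$$\ell_0=\sum_i\log p_i^0(\mathbf R_i),\qquad \mathcal H=\sum_i\sum_{\mathbf r}\Big\{\sqrt{p_i^*(\mathbf r)}-\sqrt{p_i^0(\mathbf r)}\Big\}^2,$$
where $\mathcal H$ depends on the class.

Let $f_i^\#$ be obtained by averaging $f_i$ over each product of bins. Let $\mathbb P^\#$ be the law of the sample when the $\mathbf Z_i$ are independent with these densities. The first half of the next proof is the semigroup argument of Carlen et al. (2006) and Barthe et al. (2011).

**Lemma S5.** *For a fixed admissible $\nu$ and positive functions $F_i$,*
$$\mathbb E^\#\Big[\mathbf 1\{\text{the counts equal }\nu\}\prod_iF_i(\mathbf R_i)^{1/2}\Big]\le e^{m^2M}\prod_i\Big\{\sum_{\mathbf r}F_i(\mathbf r)p_i^0(\mathbf r)\Big\}^{1/2}.$$

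*Proof.* Given the bin labels, the ranks are permuted uniformly and independently within bins. Let $\mathcal LF=\sum(F^{\rm swap}-F)$, summed over exchanges of the ranks of two observations in the same bin. This generator preserves functions of $\mathbf R_i$, so $F_{i,t}=e^{t\mathcal L}F_i$ depends only on $\mathbf R_i$.

Put $W_t=\prod_iF_{i,t}^{1/2}$. An exchange affects at most two factors, and $\frac12(x-1)+\frac12(y-1)\ge\sqrt{xy}-1$. Hence $\partial_tW_t\ge\mathcal LW_t$. Since $\mathcal LW_t$ has conditional mean zero, letting $t\to\infty$ gives
$$\mathbb E^\#(W_0\mid\text{labels})\le\prod_i\mathbb E^\#(F_i\mid\text{labels})^{1/2}.$$

A subject with $a$ observations in bin $l$ draws their ranks without replacement. Drawing with replacement instead costs a factor of at most
$$\frac{\nu_l^a}{\nu_l(\nu_l-1)\cdots(\nu_l-a+1)}\le e^{m^2a/\nu_l}.$$
The product of all these factors is at most $e^{m^2M}$.

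With $\nu$ fixed, the average of $F_i$ under drawing with replacement is a function of the labels of subject $i$ alone. Define it as zero if one of these bins has $\nu_l=0$. Its unconditional mean is $\sum F_ip_i^0$. Now drop the indicator, and use independence of the labels and Jensen's inequality. ∎

**Lemma S6.** *With high probability, $\widehat\ell_{K_0}\ge\ell_0-4a_n$, and every class of every level $E$ satisfies*
$$\sum_i\log\{p_i^*(\mathbf R_i)+3\eta\}\le\ell_0-\mathcal H+C\{a_n+\Lambda(E)\}.$$

*Proof.* Let $\theta_n\in\Theta_{K_0}$ be the truth with its curves replaced by the approximants in (A2), and let $f_{n,i}$ be the corresponding densities. The logarithms of $f_i$, $f_i^\#$ and $f_{n,i}$ differ by at most $C\Delta(1+\|\mathbf z\|)$. All $\chi^2$-divergences among them are therefore $O(\Delta^2)$.

In particular, the Kullback–Leibler divergence of the true sample law from $\mathbb P^\#$ is $O(n\Delta^2)=o(a_n)$. By the entropy inequality, events of $\mathbb P^\#$-probability at most $e^{-a_n}$ have true probability $o(1)$. It suffices to show that each assertion fails with admissible counts only on such an event.

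Fix $\nu$ and cut each occupied bin into $\nu_l$ equal cells. Let $\widetilde p_i$ be the resulting cell probabilities under $\theta_n$. Extending the cells across empty bins only increases them, so $\widehat\ell_{K_0}\ge\sum_i\log\widetilde p_i(\mathbf R_i)$. For $F_i=p_i^0/\widetilde p_i$, the Cauchy–Schwarz inequality gives
$$\sum F_ip_i^0\le\int(f_i^\#)^2/f_{n,i}\le1+C\Delta^2 .$$
By Lemma S5 and Markov's inequality, the first assertion fails with counts $\nu$ with probability at most $e^{-2a_n+o(a_n)}$. Sum over $\nu$.

For a fixed class, take $F_i=\{(p_i^*+3\eta)/p_i^0\}^{1/2}$. Then
$$\sum F_ip_i^0\le\sum\sqrt{p_i^*p_i^0}+\sqrt{3\eta N^m}\le1-\tfrac12\sum\Big(\sqrt{p_i^*}-\sqrt{p_i^0}\Big)^2+C/n .$$
The right side in Lemma S5 is thus at most $C\exp(m^2M-\mathcal H/4)$. Markov's inequality and a union bound over classes, levels and $\nu$ give the second assertion. ∎

## S4 Proof of Theorem 3.1

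Put $V=\sum_l(\sqrt{\nu_l}-\sqrt{\mathbb E\nu_l})^2$. Since $\operatorname{Var}\nu_l\le m\,\mathbb E\nu_l$, we have $\mathbb EV\le\sum_l\min(m,2\mathbb E\nu_l)=O(M)$. So $V\le a_n$ with high probability.

The total mass missing from the $p_i^0$ is at most $\sum_{l:\nu_l=0}\mathbb E\nu_l\le V$. Let $w^0$ be the average of their $N$ marginals. For $r$ in bin $l$, we have $Nw_r^0\le\mathbb E\nu_l/\nu_l$, and the deficits sum to at most $mV$. Hence
$$\sum_r\Big(\sqrt{Nw_r^0}-1\Big)^2\le Ca_n.\tag{S.6}$$

Squared Hellinger distance is convex and decreases under marginalization. Therefore $\mathcal E(\theta^\circ,\tau^*)\le2m\mathcal H+Ca_n$, and every class satisfies
$$E\le C(\mathcal H+a_n).\tag{S.7}$$
It follows that any fixed multiple of $\Lambda(E)\log n$ is at most $\mathcal H/2+Ca_n$. Lemmas S3, S4 and S6 now show that, with high probability, all $(\theta,\tau)$ satisfy
$$\ell_n(\theta,\tau)\le\sum_i\log\{p_i(\mathbf R_i)+\zeta\}\le\widehat\ell_{K_0}+Ca_n-\mathcal H/2.\tag{S.8}$$

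It remains to bound $d_n$. Let $x_j$ be the number of responses at most $y_j$. Both $2h_s$ and $\max_l\nu_l$ are at most $Cn\Delta$. Consider the two sets of rank vectors
$$\{\mathbf r:r_j\le x_j\pm Cn\Delta\text{ for all }j\}.$$
By (S.1) and Lemma S2, the fitted probability in $d_n$ lies between their $p_i^*$-masses, up to $\xi$. The true probability lies between their $p_i^0$-masses, up to the missing mass.

By (S.6), the two $p_i^0$-masses differ by $O(\Delta)$ on average over $i$. Also $n^{-1}\sum_i\|p_i^*-p_i^0\|_1\le2\sqrt{\mathcal H/n}$. Thus $nd_n^2\le C(\mathcal H+a_n)$, and (S.8) proves the theorem. ∎

## S5 Proof of Theorem 3.2

The upper bound follows from Theorem 3.1 and $\widehat\ell_K\ge\widehat\ell_{K_0}$. For the lower bound, work on the events above and take $(\theta,\tau)$ with $\ell_n(\theta,\tau)\ge\widehat\ell_K-1$. Abbreviate $p_i(\mathbf R_i)$ to $p_i$.

By (S.7) and (S.8), both $\mathcal H$ and $E$ are at most $Ca_n$. Each subject with $p_i<\zeta^2$ adds at least $\log n$ to the difference between the first two expressions in (S.8). Together with Lemma S4, this gives
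$$\sum_i\big(o_i+\mathbf 1\{p_i<\zeta^2\}\big)\le C\kappa.\tag{S.9}$$

**Step 1: a stratum on which the fitted scale is regular.** Let $U_s$ be the union of the cells of $\tau$ in stratum $s$. Every true marginal gives mass at least $c$ to $[s,s+1)$, for $s=1,\dots,2K+1$. We have $\mathcal H+V=o(n)$, and $\tau^\circ$ and $\tau^*$ agree at stratum boundaries. So, for all but $o(n)$ subjects, the first marginal of $P_{\theta,i}$ gives mass at least $c/2$ to each of these $U_s$.

For such a subject, some component gives weighted mass at least $c/(2K)$ to three of them. The middle one, say $U_s$, lies within a bounded number of standard deviations of that component's mean. The weighted density of the component is therefore at least $c'/|U_s|$ on $U_s$.

One value of $s$ serves a fixed fraction of the subjects. Fix it, and rescale $(\theta,\tau)$ affinely so that $U_s=(0,1]$. Adjust $\varphi$ so that $(\theta^\circ,\tau^\circ)$ is unchanged. Then $G_\theta'\ge c$ on $(0,1]$. Also $\sum_r|Nw_r-1|\le2\sqrt{NE}+N^2\xi=o(n)$. Hence, uniformly over sets $A$ of ranks in stratum $s$,
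$$\sum_{r\in A}|J_r(\tau)|\le C|A|/n+o(1).\tag{S.10}$$
In particular, $N_s\ge cn$ and $h_s\ge c\kappa$.

**Step 2: moving thresholds cheaply.** Let $\epsilon>0$ be a small constant. The constants below do not depend on it. Put
$$h=\lfloor\epsilon\kappa\rfloor,\qquad b=h\lfloor n/\kappa^2\rfloor,\qquad\delta=h/(8N).$$
We take $\epsilon$ small enough that $2h\le h_s$ and $\exp(T^2\sqrt\epsilon)\le\sqrt n$. Cut stratum $s$ into *blocks* of $b$ consecutive ranks, ignoring the remainder. Cut each block into *runs* of $h$ ranks.

Give each rank the *load* $o_i+\mathbf 1\{p_i<\zeta^2\}$ of its subject. A block and its two neighbors form a *window*. Call a block *usable* if its window exists and has total load at most $\sqrt\epsilon$. By (S.9), the other blocks contain at most $C\sqrt\epsilon\,n$ ranks.

For a usable block, let $x_-$ and $x_+$ be the averages of $\log|J_r(\tau^\circ)|$ over its left and right neighbors. Its *direction* is $\varsigma=1$ if $x_+\ge x_-$, and $\varsigma=-1$ otherwise.

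For an integer $u$ with $0<\varsigma u\le2h$, the *shift by $u$* changes $\tau^\circ$ as follows. Use the coordinate that is linear on each old cell and gives it length one. Recut the left neighbor into $b-u$ equal cells and the right neighbor into $b+u$ equal cells. The middle cells are unchanged as intervals, but the one that had rank $r$ now has rank $r-u$. By Jensen's inequality, the sum of the log cell lengths changes by at least
$$u(x_+-x_-)-(b-u)\log\Big(1-\frac ub\Big)-(b+u)\log\Big(1+\frac ub\Big)\ge-\frac{2u^2}b\ge-9\epsilon\log n.\tag{S.11}$$

Perform such shifts in $k_*$ disjoint windows. Map the result back by $\varphi^{-1}$ to thresholds $\tau'$, and let $p_i'$ be the likelihood factors of $(\theta,\tau')$. We claim that
$$\ell_n(\theta,\tau')\ge\ell_n(\theta,\tau)-C\sqrt\epsilon\,k_*\log n-1.\tag{S.12}$$

Only subjects with a rank in these windows are affected. They have $o_i\le\sqrt\epsilon$ and $p_i\ge\zeta^2$. By (S.3), each new cell of rank $r$ lies in $I_r$, so (S.4) applies before and after the shifts. Let $\Pi_i$ now denote the product of the ratios of new to old cell lengths for subject $i$, on the scale of $\tau^\circ$. Then
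$$p_i'\ge e^{-2T^2o_i}(p_i-2\xi)\Pi_i-\xi .$$

To absorb the additive errors, we bound $\Pi_i$ from below. A new cell of rank $r$ in a window contains at least a third of some old cell $r'$ of that window, with $|r-r'|\le2h$. Applying (S.1) and (S.4) to the subject of rank $r'$ gives $\psi_{r'}(\tau^\circ)\ge3\zeta^3$. Since $J_r(\tau^\circ)\subset I_{r'}$, each ratio is at least $\zeta^3$, and $\Pi_i\ge\zeta^{3m}$. By the choice of $\xi$,
$$\log p_i'\ge\log p_i+\log\Pi_i-2T^2o_i-1/n .$$
Summing over the affected subjects and using (S.11) proves (S.12).

**Step 3: choosing a line.** Call a run *long* if its cells under $\tau$ have total length at least $2\delta$. The other runs have total length at most $1/4$. By (S.10), long runs therefore contain at least $c_1n$ ranks.

Discard those that lie in unusable blocks or are first or last in their block. Then keep only the best residue class of blocks modulo 3. For small $\epsilon$, at least $c_1n/4$ ranks remain. Call the remaining runs *targets*. The windows of their blocks are disjoint.

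The *source* of a target is the preceding run if the block has direction $1$, and the following run otherwise. Distinct targets have distinct sources. Each target covers an interval $(x\delta,(x+1)\delta)$ with integer $0\le x<1/\delta$. Attach such an $x$ to its source. A *candidate* is a single-visit subject whose rank lies in a source.

We need the following event, which does not refer to the fit.

*Claim.* With high probability, the following holds for every $s\in\{1,\dots,2K+1\}$, every family of runs in stratum $s$ with at least $c_1n/4$ ranks, and every assignment of integers $x\in[0,1/\delta)$ to these runs. The single-visit subjects in the family yield at least $c_2n$ distinct pairs
$$\big(\text{block of }i,\ \ x-\lfloor t_{i1}/\delta\rfloor\big).$$

To prove the claim, we do not condition on the designs. On the true scale, a family corresponds to a union of at most $N/h=o(n^{2/3})$ intervals in $[1,2K+2]$. The Vapnik–Chervonenkis inequality gives a uniform law of large numbers over such unions. The true marginal densities are bounded above and below there. So, by (A3), every such family contains at least $2c_2n$ single-visit subjects.

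Now condition on all $n_i$ and $\mathbf Z_i$. The times of these subjects are independent, with densities bounded by $C$. Fix a family and an assignment, and reveal the times one at a time. Each pair repeats an earlier one with conditional probability at most $Cb\delta\le C\epsilon^2\le1/4$. By Azuma's inequality, at least half of the pairs are new, except with probability $e^{-cn}$. There are at most $(2+1/\delta)^{N/h}=e^{o(n)}$ families and assignments for each $s$. This proves the claim.

Call a cell *large* if, on the scale of $\tau^\circ$, it occupies more than a fraction $n^{-0.3}$ of its run. There are $o(h)$ large cells per run. By (S.10), their total length under $\tau$ is $o(1)$. Call a candidate *good* if $o_i\le n^{-0.62}$. By (S.9), all but $o(n)$ candidates are good.

For a block $B$, let $\mathcal A_B\subset[-1,1]$ be the set of $\alpha$ for which some good candidate $i$ in $B$ has $\alpha+t_{i1}$ in the interior of a cell of its target that is not large. If the good candidates of $B$ yield $Q$ distinct pairs, the intervals $(x\delta,(x+1)\delta)-t_{i1}$ have a union of length at least $Q\delta/2$. Each target has at most $h$ candidates. Therefore
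$$\sum_B|\mathcal A_B|\ge\{c_2n-o(n)\}\delta/2-h\,o(1)\ge2c_3h .$$
Hence some $\alpha$ belongs to at least $k_*=\lceil c_3h\rceil$ of the sets $\mathcal A_B$.

**Step 4: adding the cluster.** In each of $k_*$ such blocks, select a good candidate $i$ as above. Let $r'$ be the rank of the cell containing $\alpha+t_{i1}$, and shift by $u=r'-R_{i1}$. This $u$ has the permitted sign and size. After the shift, subject $i$ owns that cell.

For a single visit, the Mahalanobis distance of an inner component oscillates on $I_{R_{i1}}$ by at least $|I_{R_{i1}}|/(2\sigma_k^\circ)$ and by at most $To_i$. The density of the inner components is therefore at most $To_i/|I_{R_{i1}}|$. By (S.3), $I_{R_{i1}}$ contains the whole target. Each selected subject thus has
$$p_i'\le Tn^{-0.62}n^{-0.3}+2\xi\le n^{-0.9}.$$

Add to $(\theta,\tau')$ a cluster with curve $\alpha+t$, zero covariate coefficients and weight $k_*/n$. Take its variance so small that it gives probability at least $1/2$ to the cell of each selected subject. Each selected log-likelihood term increases by at least
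$$\log\{k_*/(2n)\}+0.9\log n\ge0.2\log n .$$
The other terms together decrease by at most $-n\log(1-k_*/n)\le2k_*$. With (S.12),
$$\widehat\ell_{K+1}\ge\widehat\ell_K-2-2k_*+(0.2-C\sqrt\epsilon)\,k_*\log n .$$
For a sufficiently small fixed $\epsilon$, the gain is at least $0.1\,k_*\log n$, and $k_*\log n\asymp a_n$. ∎

## S6 Proof of Theorem 3.3

Under (A3), Theorem 3.2 gives, with high probability,
$$\widehat\ell_{\bar K}-\widehat\ell_K\ge\widehat\ell_{\bar K}-\widehat\ell_{\bar K-1}\ge ca_n\quad\text{for all }K<\bar K .$$
Part 1 follows with $c_0=c/\bar K$. It covers BIC because $q_n\log n=o(a_n)$.

Theorem 3.1 gives $\widehat\ell_K-\widehat\ell_{K_0}\le Ca_n$ for all $K\le\bar K$. This excludes $\widehat K>K_0$ when $C_0>C$. Under (A4) it also gives $\widehat\ell_K\le\widehat\ell_{K_0}-c'n$ for $K<K_0$. This excludes $\widehat K<K_0$ when $\mathrm{pen}_n=o(n)$. ∎
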